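\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\Ver}{\mathsf{Ver}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}

\title{The Randomness-Utility Trade-off Returns for\\ Efficient Differentially Private Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghentiyala, Kamath, Kumar and Manurangsi showed that $O(\log d)$ random bits suffice to release a vector in $\R^d$ with $\eps$-differential privacy and error $O(d/\eps)$ in any $K$-norm. They asked whether this can be done efficiently. For succinctly described $K$ we show that it cannot, assuming subexponential witness encryption and that the polynomial hierarchy does not collapse.

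The obstruction arises already for mechanisms that perturb the answers to $d$ counting queries on $n$-bit records. An $\ell_\infty$-error of $\tilde O(\sqrt{dn}/\eps)$ is attainable in polynomial time, and it is attainable with $O(\log d)$ random bits. Asking for both forces error $\Omega(d/\eps)$. Under an exponential hardness assumption this remains true with $\Omega(n)$ bits, and we give a matching $O(n)$-bit mechanism for $(\eps,2^{-n})$-differential privacy.
\end{abstract}

\section{Introduction}

Every useful algorithm satisfying differential privacy (DP) \cite{DMNS06} needs random bits, and large deployments need very many \cite{GL20}. Canonne, Su and Vadhan \cite{CSV25} found that $d$ counting queries can be answered with only $O(\log d)$ bits in expectation, at the price of a polynomially larger error. Ghentiyala, Kamath, Kumar and Manurangsi \cite{GKKM26} then removed the price. If a function has sensitivity one in the norm with unit ball $K\subset\R^d$, their mechanism releases it with $K$-norm error $O(d/\eps)$ from $O(\log d)$ bits. They made the mechanism efficient when $K$ is the cube, and asked for efficient algorithms for all $K$.

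Bodies other than the cube matter even for counting queries. Suppose that records have $n$ bits, and that a circuit $\phi:\{0,1\}^n\to\{0,1\}^d$ evaluates $d\gg n$ predicates on a record. The task is to release $f(X)=\sum_{r\in X}\phi(r)$. Only $2^n$ vertices of the cube can separate neighboring answers, and this lowers the achievable error from $d/\eps$ to about $\sqrt{dn}/\eps$ \cite{HT10}. The Gaussian mechanism with $\delta=2^{-n}$ reaches about the same error without looking at $\phi$, but it draws fresh noise for every query. So we ask:
\begin{quote}\centering\slshape
Does the trade-off between randomness and utility also disappear\\ for mechanisms that run in polynomial time?
\end{quote}

\subsection{Our Results}

We show that it does not. Throughout, a \emph{mechanism} receives the circuit $\phi$ and the exact answers $f(X)$, and no other information about $X$. The Laplace, Gaussian and $K$-norm mechanisms have this form, as do those of \cite{GKKM26}. In this subsection $n\le d\le\poly(n)$ and $1/d\le\eps\le1$, and circuits have polynomial size.

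\begin{theorem}[Informal; see Corollary~\ref{cor:main}]\label{thm:i1}
Assume subexponentially secure witness encryption. Unless the polynomial hierarchy collapses, every polynomial-time $\eps$-DP mechanism with randomness complexity $O(\log d)$ has $\ell_\infty$-error $\Omega(d/\eps)$.

Under the non-uniform nondeterministic exponential time hypothesis, the same holds with $cn$ random bits and time $2^{cn}$, for a constant $c>0$. Both statements extend to $(\eps,2^{-n})$-DP and to mechanisms with advice.
\end{theorem}

The efficient mechanism of \cite{GKKM26} ignores $\phi$ and has error $O(d\log d/\eps)$. Up to the logarithm, then, reading the queries is of no use to an efficient mechanism with few random bits. Both resource bounds in the theorem have the right order.

\begin{theorem}[Informal; see Theorem~\ref{thm:upper}]\label{thm:i2}
With polynomial advice, $\ell_\infty$-error $O(\sqrt{dn}/\eps)$ is achieved by
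\begin{enumerate}
\item[(a)] an $\eps$-DP mechanism using $O(\log d)$ random bits and time $2^{O(n)}$, and
\item[(b)] an $(\eps,2^{-n})$-DP mechanism using $O(n)$ random bits and polynomial time.
\end{enumerate}
\end{theorem}

Take $n=o(d)$ and $\delta=2^{-n}$. Under the stronger assumptions, this error costs $\Theta(n)$ random bits in polynomial time, against $O(\log n)$ in exponential time.

Next we return to the question of \cite{GKKM26}, with pure DP and with error measured in the sensitivity norm. Let $K_\phi$ be the convex hull of the vectors $\pm\phi(r)$ and the Euclidean ball of radius $\sqrt n$.

\begin{theorem}[Informal; see Corollary~\ref{cor:main} and Theorem~\ref{thm:many}]\label{thm:i3}
There is a uniform polynomial-time $\eps$-DP mechanism with $K_\phi$-norm error $O(d/\eps)$. Under the stronger assumptions of Theorem~\ref{thm:i1}, every polynomial-time $\eps$-DP mechanism that uses $b=cn$ random bits has $K_\phi$-norm error
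\[
\Omega\Big(\frac d\eps\cdot\sqrt{\frac db}\Big).
\]
\end{theorem}

Taking $n$ to be a small constant fraction of $d$ shows that an efficient mechanism with error $O(d/\eps)$ in all these norms needs $\Omega(d)$ random bits.

The lower bound has two further forms (Section~\ref{sec:other}). It is unconditional if $\phi$ is a black box. It also holds for one fixed circuit $\phi$, after unlimited preprocessing, if $\phi$ is a demi-bits generator in the sense of Rudich \cite{Rud97}.

Two limits on its scope should be kept in mind. It does not cover algorithms that inspect individual records. Also, the norm of $K_\phi$ need not be efficiently computable, so the part of the question in \cite{GKKM26} that concerns $\ell_p$-norms is not affected.

\paragraph{Earlier Work.}
Previous lower bounds on the randomness of DP \cite{CSV25,HM25,KP26} are information-theoretic. Cryptographic hardness results for counting queries \cite{DNRRV09,Ull13} concern errors below that of the Gaussian mechanism, and do not depend on the number of random bits. The closest separation we know is due to Bun et al.\ \cite{BGH23}, who construct a task on ciphertexts that has an efficient private algorithm but no efficient replicable one. For general queries, the pure-DP algorithms of \cite{HT10,CSS26} take time polynomial in the universe size $2^n$.

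\subsection{Technical Overview}

\paragraph{Exposed Directions.}
A mechanism that uses $b$ bits has, at each input $x$, an accurate output of probability $2^{-O(b)}$. Grouping inputs by this output gives a partition with small cells; this link between randomness and partitions is from \cite{CSV25}. Vander Woude et al.\ \cite{WDPRV23} used the Brunn--Minkowski inequality to show that some small cube meets many cells of any such partition. We show that the cube can be replaced by sums of vectors from an arbitrary majority of $\{0,1\}^d$.

Consequently, if the error is $o(d/\eps)$, then half of all $v\in\{0,1\}^d$ are \emph{exposed}. This means that for some $x$, the inputs $x$ and $x+v$ violate the DP inequality by $2^{-O(b)}$. A violation this large can be detected by running the mechanism about $2^{O(b)}$ times. For the Gaussian mechanism with $\delta=2^{-n}$, in contrast, all violations are smaller than $2^{-n}$.

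\paragraph{From Violations to Hardness.}
Privacy says that no vector $\phi(r)$ is exposed. An exposing input $x$ is therefore a short proof that $v$ lies outside the range of $\phi$. Such proofs solve the range avoidance problem nondeterministically. We finish with the argument that Ilango, Li and Williams \cite{ILW23} used to prove that problem hard.

\paragraph{Matching Mechanisms.}
As in \cite{GKKM26}, we run the exponential mechanism over cells, scored by their distance to the input, and we sample ring by ring. The work lies in finding the nearby cells. Our cells are translates of a polytope $Q$, obtained from the cube by cutting corners along a binary tree. Its surface-to-volume ratio is $O(\sqrt d)$, like that of the spherical cubes of \cite{KORW08}. Since $Q$ is convex, this one ratio controls the number of nearby cells at every scale. Moreover, $Q$ fills an inverse-polynomial fraction of the product of its two half-dimensional projections. Nearby cells can thus be listed by merging lists for the two halves.

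\section{Preliminaries}

We assume throughout that $\log d\le n\le d$ and $1/d\le\eps\le1$. We write $\log$ for the base-two logarithm, $|z|$ for the Euclidean norm of a vector, and $B_2$ for the Euclidean unit ball. For a set $I$ of coordinates, $z_I$ and $A_I$ are the projections of a point $z$ and a set $A$.

\subsection{Convex Geometry and Probability}

For a convex body $A\subset\R^m$, let $h_A(\theta)=\max_{z\in A}\langle\theta,z\rangle$. Its Gaussian width is $w(A)=\E\,h_A(g)$, where $g$ is a standard Gaussian vector. We use the following facts from \cite{Sch14}.
\begin{itemize}
\item (Brunn--Minkowski.) For nonempty compact sets, $\vol(A+A')^{1/m}\ge\vol(A)^{1/m}+\vol(A')^{1/m}$.
\item For convex bodies $A$ and $J$, the function $t\mapsto\ln\vol(A+tJ)$ is therefore concave. Its derivative at $0$ is $\vol(A)^{-1}\int_{\partial A}h_J(\nu)$, where $\nu$ is the outer unit normal.
\item (Urysohn.) $\vol(A)^{1/m}\le\vol(B_2)^{1/m}\,w(A)/\E|g|\le 6w(A)/m$.
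\end{itemize}
The Sauer--Shelah lemma implies that if $V\subseteq\{0,1\}^d$ and $|V|>2^{d-1}$, then $V_I=\{0,1\}^I$ for some $I$ of size $\lceil d/2\rceil$.

\begin{lemma}[\cite{BR94}]\label{lem:br}
Let $k\ge4$ be even. The average of $M$ random variables that are $k$-wise independent and lie in $[0,1]$ is within $2\sqrt{k/M}$ of its mean, except with probability at most $2^{1-k}$.
\end{lemma}

\subsection{Differential Privacy}

A \emph{workload} is a function $\phi:\{0,1\}^n\to\{0,1\}^d$, and its values are its \emph{columns}. It has \emph{size} $S$ if it is given by an $S$-bit description of a circuit. Let
\[
K_\phi=\conv\big(\{\pm\phi(r):r\in\{0,1\}^n\}\cup\sqrt n\,B_2\big).
\]
Then
\begin{equation}\label{eq:norms}
\|z\|_{K_\phi}\le |z|/\sqrt n\le\sqrt{d/n}\,\|z\|_\infty .
\end{equation}

\begin{definition}
A \emph{mechanism} is a randomized algorithm $\cM$ that maps a workload $\phi$ and a vector $x\in\Z^d$ to a vector in $\mathbb Q^d$. It is $(\eps,\delta)$-DP if
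\[
\Pr[\cM(\phi,x)\in A]\le e^\eps\Pr[\cM(\phi,x')\in A]+\delta
\]
for every set $A$, whenever $x'-x$ or $x-x'$ is a column of $\phi$. It is $\eps$-DP if $\delta=0$.

Its \emph{error} in a norm is the supremum of $\E\|\cM(\phi,x)-x\|$ over $\phi$ and $x$. Its \emph{randomness complexity} is the supremum of the expected number of fair bits that it reads.
\end{definition}

It would make no difference to ask for these guarantees only at vectors $x=f(X)$ that come from datasets. Our lower bounds use only inputs in $\{0,\dots,d^3\}^d$. With one more bit per record, the unit vectors can be added as columns, and then all these inputs are attained.

Mechanisms may use advice that depends on $n,d,S,\eps,\delta$. By \emph{time} we mean the length of the program and advice, plus the largest expected number of steps on an input with $\|x\|_\infty\le d^3$. On larger inputs, the mechanisms we construct take time that also grows polynomially with the bit length of $x$.

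\subsection{Hardness Assumptions}

\begin{assumption}[Subexponential witness encryption \cite{GGSW13}]\label{as:we}
There are a constant $\kappa>0$, a randomized polynomial-time algorithm $\mathsf{Enc}$ and a deterministic polynomial-time algorithm $\mathsf{Dec}$ with the following properties. Let $\lambda$ be large, let $\psi$ be a 3-CNF of length at most $\lambda$, and let $v,v'$ be strings of the same length, at most $\lambda$.
\begin{itemize}
\item If $r$ satisfies $\psi$, then $\mathsf{Dec}(\mathsf{Enc}(1^\lambda,\psi,v),r)=v$ with probability one.
\item If $\psi$ is unsatisfiable, then circuits of size $2^{\lambda^\kappa}$ distinguish $\mathsf{Enc}(1^\lambda,\psi,v)$ from $\mathsf{Enc}(1^\lambda,\psi,v')$ with advantage at most $2^{-\lambda^\kappa}$.
\end{itemize}
\end{assumption}

This follows from subexponentially secure, perfectly correct indistinguishability obfuscation \cite{GGH13}; see \cite{JLS21} for a construction.

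Let $\mathrm{UNSAT}_n$ be the set of unsatisfiable 3-CNFs on $n$ variables. If $\mathrm{UNSAT}_n$ has nondeterministic circuits of polynomial size, then $\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$ and the polynomial hierarchy collapses. The non-uniform version of the nondeterministic exponential time hypothesis (NETH) of \cite{CGI16} says that, for some $c_0>0$, it has no nondeterministic circuits of size $O(2^{c_0n})$.

\section{Low Randomness Exposes Most Directions}\label{sec:expose}

Let $d\ge192$, and fix an integer $b$ with $1\le b\le d/32$. In this section and the next, put
\[
\alpha^*=\frac{d^{3/2}}{2^{12}\,\eps\sqrt n},\qquad \eta=\eps\,2^{-13b},\qquad
t=\lceil b/\eps\rceil,\qquad m=\lceil d/2\rceil,\qquad \rho=\frac d{32\eps}.
\]
We work with the boxes $\Omega_0=\{0,\dots,2dt-1\}^d$ and $\Omega=\{0,\dots,2dt+t-1\}^d$. They satisfy $|\Omega|\le2|\Omega_0|$ and $\Omega\subseteq\{0,\dots,d^3-1\}^d$.

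\subsection{A Lower Bound for Partitions}

We first bound the number of inputs for which a single output can be accurate.

\begin{lemma}\label{lem:small}
For every workload $\phi$, every $y\in\R^d$ and every set $I$ of $m$ coordinates, the set $(y+2\alpha^*K_\phi)_I$ contains at most $\rho^m$ integer points.
\end{lemma}
\begin{proof}
There are at most $2^{n+1}$ vectors $\pm\phi(r)_I$, each of length at most $\sqrt m$. Hence
\[
w\big((K_\phi)_I\big)\le\sqrt{2m\ln 2^{n+1}}+\sqrt{nm}\le4m\sqrt{n/d}.
\]
The unit cubes centered at the integer points have disjoint interiors and lie in $(y+2\alpha^*K_\phi)_I+[-\frac12,\frac12]^I$. By Urysohn's inequality, the $m$th root of their number is at most
\[
6\Big(8\alpha^*\sqrt{n/d}+\tfrac12\Big)=\frac{48d}{2^{12}\eps}+3\le\rho.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:partition}
Let $V\subseteq\{0,1\}^d$ with $|V|>2^{d-1}$, and let $\Sigma$ be the set of sums of $t$ elements of $V$, with repetitions allowed. Partition $\Omega_0$ into cells $P$ such that $|P_I|\le\rho^m$ whenever $|I|=m$. Then some $x^*\in\Omega$ lies in $P+\Sigma$ for more than $2^{9b}$ cells $P$.
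\end{lemma}
\begin{proof}
Choose $I$ of size $m$ with $V_I=\{0,1\}^I$. Then $\Sigma_I=\{0,\dots,t\}^I$. For a finite nonempty $A\subset\Z^I$, the Brunn--Minkowski inequality for $A+[0,1]^I$ and $[0,t]^I$ gives
\[
|A+\Sigma_I|\ge\big(|A|^{1/m}+t\big)^m.
\]
The right side is at least $(1+t/\rho)^m|A|$ if $|A|\le\rho^m$.

Fix a cell $P$. For $z\in\Z^I$, let $g(z)$ count the points of $P$ that project to $z$, and let $A_j=\{z:g(z)\ge j\}$. At least $\max_{e\in\Sigma_I}g(z-e)$ points of $P+\Sigma$ project to $z$. Summing over $z$,
\[
|P+\Sigma|\ge\sum_{j\ge1}|A_j+\Sigma_I|\ge(1+t/\rho)^m\sum_{j\ge1}|A_j|=(1+t/\rho)^m|P|.
\]
Now $t/\rho\ge32b/d$, and $1+u\ge2^u$ for $u\in[0,1]$. So $(1+t/\rho)^m\ge2^{16b}$. All the sets $P+\Sigma$ lie in $\Omega$, and their sizes add up to at least $2^{16b}|\Omega_0|\ge2^{16b-1}|\Omega|$. Some point therefore lies in at least $2^{16b-1}>2^{9b}$ of them.
\end{proof}

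\subsection{Exposed Directions}

\begin{definition}
A mechanism is \emph{$b$-frugal} if it is $(\eps,\eta)$-DP, has randomness complexity at most $b$, and has $K_\phi$-norm error at most $\alpha^*$.
\end{definition}

By \eqref{eq:norms}, the last condition holds whenever the $\ell_\infty$-error is at most $2^{-12}d/\eps$.

Fix a mechanism and a workload, and write $p(y\mid x)=\Pr[\cM(\phi,x)=y]$. An \emph{estimate} is a nonnegative table $\hat p$ such that, for every $x\in\Omega$, we have $\sum_y\hat p(y\mid x)\le1$ and $|\hat p(y\mid x)-p(y\mid x)|\le\eta$ for all $y$. Given an estimate, we say that $x$ \emph{exposes} $v\in\{0,1\}^d$ if $x,x+v\in\Omega$ and
\[
\hat p(y\mid x)>e^\eps\,\hat p(y\mid x+v)+5\eta\qquad\text{for some }y.
\]

\begin{lemma}\label{lem:exposed}
For a $b$-frugal mechanism and any estimate, no column of $\phi$ is exposed, and at least half of the vectors in $\{0,1\}^d$ are exposed.
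\end{lemma}
\begin{proof}
If $v$ is a column, privacy gives
\[
\hat p(y\mid x)\le e^\eps\big(\hat p(y\mid x+v)+\eta\big)+2\eta\le e^\eps\hat p(y\mid x+v)+5\eta .
\]

For the second claim, fix $x\in\Omega_0$. By Markov's inequality, the mechanism reads more than $4b$ bits with probability at most $1/4$, and errs by more than $2\alpha^*$ with probability at most $1/2$. Some run does neither. Its output $y(x)$ satisfies
\[
x\in y(x)+2\alpha^*K_\phi,\qquad \hat p(y(x)\mid x)\ge2^{-4b}-\eta\ge2^{-4b-1}.
\]
Partition $\Omega_0$ by the value of $y(x)$. By Lemma~\ref{lem:small}, the cells are as required in Lemma~\ref{lem:partition}.

Suppose that the set $V$ of unexposed vectors has more than $2^{d-1}$ elements, and take the point $x^*$ given by Lemma~\ref{lem:partition}. Let $P$ be a cell with $x^*\in P+\Sigma$, and let $y$ be its output. There is a path from $P$ to $x^*$ with $t$ steps from $V$, and it stays in $\Omega$. A step from $x$ to $x+v$ satisfies $\hat p(y\mid x+v)\ge e^{-\eps}\hat p(y\mid x)-5\eta$. Since $\eps t\le2b\le2^b$,
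\[
\hat p(y\mid x^*)\ge e^{-2b}\,2^{-4b-1}-5t\eta\ge2^{-8b}-2^{-9b}\ge2^{-9b}.
\]
This holds for more than $2^{9b}$ distinct outputs $y$, which contradicts $\sum_y\hat p(y\mid x^*)\le1$.
\end{proof}

\subsection{Verifying Exposure}

\begin{theorem}\label{thm:ver}
Suppose that a mechanism is $b$-frugal and runs in time $T$ on a family of workloads indexed by $S$-bit strings. Then there is a circuit $\Ver(\phi,v,x)$ of size $(2^bTd\,(S+1))^{O(1)}$ such that, for every $\phi$ in the family:
\begin{enumerate}
\item[(i)] if $v$ is a column of $\phi$, then $\Ver(\phi,v,x)$ rejects for every $x$;
\item[(ii)] for at least half of all $v\in\{0,1\}^d$, it accepts for some $x\in\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Stop every run after $2T/\eta$ steps. This lowers each output probability by at most $\eta/2$, and leaves $2^{O(T/\eta)}$ possible outputs. Draw $R$ independent random tapes, and let $\hat p(y\mid x)$ be the fraction of them on which the stopped run outputs $y$.

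Take $R=O\big(\eta^{-2}(S+d\log d+T/\eta)\big)$. By Hoeffding's inequality and a union bound over $(\phi,x,y)$, some choice of tapes makes $\hat p$ an estimate for every $\phi$ in the family. Hard-wire these tapes.

The circuit checks that $x,x+v\in\Omega$, performs the $2R$ runs, and tests whether $x$ exposes $v$. Only outputs that occur need testing. The comparison involves two multiples of $1/R$, so it can be hard-wired as well. Lemma~\ref{lem:exposed} gives (i) and (ii).
\end{proof}

\section{Computational Lower Bounds}

\subsection{Workloads Given by Circuits}

The next proof follows \cite{ILW23}. It relies on the length of the certificate $(v,x)$ being independent of the size of the workload.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:we}, there are a polynomial $S(d)$ and a constant $C$ such that the following holds for all large $d$. If some mechanism for the workloads of size $S(d)$ is $b$-frugal and runs in time $T\le2^d$, then $\mathrm{UNSAT}_n$ has a nondeterministic circuit of size $(2^bTd)^C$.
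\end{theorem}
\begin{proof}
Choose $\lambda=\poly(d)$ so that $\lambda^\kappa\ge d^2$ and so that $\lambda$ exceeds both $d$ and the length of any 3-CNF on $n$ variables. For a ciphertext $c$, define $\phi_c(r)=\mathsf{Dec}(c,r)$, replaced by $0^d$ if this is not a $d$-bit string. After padding, these workloads have a common size $S(d)=\poly(d)$. Let $\Ver$ be the circuit from Theorem~\ref{thm:ver}.

On input $\psi$, the nondeterministic circuit guesses $v\in\{0,1\}^d$, a point $x\in\Omega$ and coins for $\mathsf{Enc}$. It computes $c=\mathsf{Enc}(1^\lambda,\psi,v)$ and accepts if $\Ver(\phi_c,v,x)$ does. Its size is as claimed.

If some $r$ satisfies $\psi$, then $v=\phi_c(r)$ is a column. By (i), every guess is rejected.

Now let $\psi$ be unsatisfiable, and first draw $c$ from $\mathsf{Enc}(1^\lambda,\psi,0^d)$. By (ii), every $c$ has an accepted pair $(v,x)$. So some fixed pair $(v,x)$ is accepted with probability at least
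\[
2^{-d}/|\Omega|\ge(2d^3)^{-d}>2^{-d^2}.
\]
For large $d$, the test $c\mapsto\Ver(\phi_c,v,x)$ is a circuit of size at most $2^{d^2}$. By security, it also accepts with positive probability when $c$ is drawn from $\mathsf{Enc}(1^\lambda,\psi,v)$. Hence some guess is accepted.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose Assumption~\ref{as:we} holds, and let $d=d(n)$ satisfy $n\le d\le\poly(n)$. Consider $(\eps,\delta)$-DP mechanisms for the workloads of size $S(d)$, in either of the following cases.
\begin{enumerate}
\item[(a)] We have $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathrm{poly}$. The time is $\poly(n)$, the randomness complexity is $O(\log d)$, and $\delta=n^{-\omega(1)}$.
\item[(b)] Non-uniform NETH holds. The time is at most $2^{cn}$, the randomness complexity is at most $cn$, and $\delta\le2^{-n}$. Here $c>0$ depends only on the assumptions.
\end{enumerate}
Then, for infinitely many $n$, the $K_\phi$-norm error exceeds $2^{-12}d^{3/2}/(\eps\sqrt n)$ and the $\ell_\infty$-error exceeds $2^{-12}d/\eps$.
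\end{corollary}
\begin{proof}
Let $b\ge1$ be the bound on the randomness complexity, rounded up. In case (b), take $c=\min\{1/33,\,c_0/(3C)\}$. In both cases $b\le d/32$ and $\delta\le\eta$ for large $n$.

If the $K_\phi$-norm error were at most $\alpha^*$ for all large $n$, the mechanisms would be $b$-frugal. Theorem~\ref{thm:main} would then give nondeterministic circuits for $\mathrm{UNSAT}_n$ of size $\poly(n)$ in case (a), and of size $2^{2c_0n/3}\poly(n)$ in case (b). Both are excluded. The $\ell_\infty$ bound follows from \eqref{eq:norms}.
\end{proof}

\subsection{Fixed Workloads and Black-Box Workloads}\label{sec:other}

Call $\phi$ an \emph{$s$-secure demi-bits generator} \cite{Rud97} if no nondeterministic circuit of size $s$ rejects every column of $\phi$ while accepting at least half of $\{0,1\}^d$. Theorem~\ref{thm:ver}, applied to the family $\{\phi\}$, immediately gives the following.

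\begin{corollary}
Let $\phi$ be an $s$-secure demi-bits generator. If a mechanism designed for this one workload is $b$-frugal and runs in time $T$, then $(2^bTd)^{O(1)}\ge s$.
\end{corollary}

Nondeterministic security of Goldreich's generator is among the assumptions studied by Chen and Li \cite{CL24}. For that generator, each counting query depends on only a constant number of the bits of a record.

\begin{corollary}
Suppose that a mechanism has only oracle access to $\phi$, is $b$-frugal on all workloads, and evaluates $\phi$ at most $q$ times in expectation. Then $q>\eps\,2^{\,n-13b-1}$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:exposed} to the zero workload, with $\hat p=p$. We obtain $x,v,y$ with $p(y\mid x)>e^\eps p(y\mid x+v)+5\eta$.

Suppose $q\le\eta2^{n-1}$. By averaging, some record $r$ is queried with probability at most $\eta$ on each of the inputs $x$ and $x+v$. Redefine $\phi(r)=v$. Both output probabilities move by at most $\eta$, so the new ones satisfy $p'(y\mid x)>e^\eps p'(y\mid x+v)+\eta$. But $v$ is now a column, which contradicts privacy.
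\end{proof}

\section{An Efficient Mechanism with Many Random Bits}

We now show that pure DP alone is not the obstacle. The mechanism adds Gaussian noise together with a few random columns, suitably scaled.

\begin{theorem}\label{thm:many}
There is a uniform $\eps$-DP mechanism, running in expected time $\poly(S,d)$, with $K_\phi$-norm error $O(d/\eps)$ and $\ell_\infty$-error $O(\sqrt{dn\log d}/\eps)$.
\end{theorem}
\begin{proof}
Let $L=\lceil(4/\eps)\ln(2^{n+4}/\eps)\rceil=O(n/\eps)$ and $\sigma^2=\lceil4Ld/\eps\rceil$. Define three distributions on $\Z^d$:
\begin{itemize}
\item the discrete Gaussian $\gamma(z)\propto e^{-|z|^2/2\sigma^2}$;
\item the law $\nu$ of $\pm L\phi(r)$, for a uniform sign and a uniform record $r$;
\item the mixture $\mu=\sum_{j\ge0}2^{-j-1}\nu^{*j}$ of convolution powers of $\nu$.
\end{itemize}
The mechanism adds noise drawn from $q=\mu*\gamma$.

\emph{Privacy.} Let $a=\pm\phi(r)$, and suppose that $\gamma(z)>e^{\eps/2}\gamma(z+a)$. This means that $2\langle z,a\rangle+|a|^2>\eps\sigma^2$, and so
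\[
\ln\frac{\gamma(z-La)}{\gamma(z)}=\frac{2L\langle z,a\rangle-L^2|a|^2}{2\sigma^2}\ge\frac{L\eps}2-\frac{L^2d}{\sigma^2}\ge\frac{L\eps}4 .
\]
We also have $(\nu*\gamma)(z)\ge2^{-n-1}\gamma(z-La)$. By the choice of $L$, every $z$ therefore satisfies
\[
\gamma(z)\le e^{\eps/2}\gamma(z+a)+\tfrac\eps8\,(\nu*\gamma)(z).
\]
Convolve with $\mu$ and use the pointwise bound $\nu*\mu\le2\mu$. This gives $(1-\eps/4)\,q(z)\le e^{\eps/2}q(z+a)$, and hence $q(z)\le e^\eps q(z+a)$.

\emph{Utility and time.} The coordinates of $\gamma$ are independent and subgaussian with parameter $\sigma$, and they can be sampled exactly in expected polynomial time \cite{CKS20}. On average one column is added. The expected $K_\phi$-norm of the noise is thus at most $\sigma\sqrt{d/n}+L$, and its expected $\ell_\infty$-norm is $O(\sigma\sqrt{\log d})+L$.
\end{proof}

\section{Matching Mechanisms}

\begin{theorem}\label{thm:upper}
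There are mechanisms with the following guarantees. Both use advice of length $\poly(d,S,\log(1/\delta))$, where $\delta=1/2$ in (a) and $S=0$ in (b).
\begin{enumerate}
\item[(a)] For workloads of size $S$: $\eps$-DP, $\ell_\infty$-error $O(\sqrt{dn}/\eps)$, randomness complexity $O(\log(dS))$, and time $\poly(2^n,S)$.
\item[(b)] For all workloads and $0<\delta\le1/2$: $(\eps,\delta)$-DP, $\ell_\infty$-error $O(\sqrt{d\log(1/\delta)}/\eps)$, randomness complexity $O(\log(d/\delta))$, and time $\poly(d,\log(1/\delta))$.
\end{enumerate}
\end{theorem}

Mechanism (b) never reads $\phi$. By adding zero queries we may assume that $d=2^h\ge2$. A \emph{block of level $j$} is a dyadic interval of $2^j$ coordinates.

\subsection{A Polytope That Is Nearly a Product}

For $0\le j<h$, let $\beta_j=\min\{2^{-1-\lfloor j/2\rfloor},\,h2^{-j}\}$. Then
\begin{equation}\label{eq:beta}
\sum_j\beta_j\le2,\qquad\sum_j\frac1{1+2^j\beta_j}\le7,\qquad2^j\sum_{i\ge j}\beta_i\le2h.
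\end{equation}
Define norms on $\R^{2^j}$ by $\|z\|_{(0)}=|z|$ and
\[
\|(z',z'')\|_{(j+1)}=\max\Big\{\|z'\|_{(j)},\ \|z''\|_{(j)},\ \frac{\|z'\|_{(j)}+\|z''\|_{(j)}}{2-\beta_j}\Big\}.
\]
Let $Q_j$ be the unit ball of $\|\cdot\|_{(j)}$, and let $Q=Q_h$. Each $Q_j$ lies in the cube $[-1,1]^{2^j}$ and is invariant under sign changes of the coordinates.

Put $\lambda_j=\prod_{j\le i<h}(1-\beta_i)$. Since $1-\beta\ge4^{-\beta}$ on $[0,\frac12]$, the bounds \eqref{eq:beta} give $\lambda_0\ge1/16$ and $\lambda_j^{2^j}\ge d^{-4}$. For a block $B$ of level $j$, we write $Q_B\subset\R^B$ and $\lambda_B$ for $Q_j$ and $\lambda_j$.

\begin{lemma}\label{lem:Q}
\begin{enumerate}
\item[(i)] $\lambda_jQ_j$ contains $[-\frac1{16},\frac1{16}]^{2^j}$, and $d^{-2}\vol(Q_j)^2\le\vol(Q_{j+1})\le\vol(Q_j)^2$.
\item[(ii)] Let $z\in Q_B$, and let $\cA$ be a family of disjoint blocks inside $B$. If each $z_A$ with $A\in\cA$ is replaced by any point of $\lambda_AQ_A$, the result is still in $Q_B$.
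\item[(iii)] The surface area of $Q_j$ is $O(2^{j/2})\vol(Q_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By induction, $\|z\|_{(j)}\le(\lambda_j/\lambda_0)\|z\|_\infty$. For the volumes, note that $Q_j\times(1-\beta_j)Q_j\subseteq Q_{j+1}\subseteq Q_j\times Q_j$ and $(1-\beta_j)^{2^j}\ge4^{-h}$.

(ii) Let $\tilde z$ be the new point. We claim that $\|\tilde z_A\|\le\mu:=\max\{\|z_A\|,\lambda_A\}$ for every block $A\subseteq B$ that is not strictly inside a member of $\cA$. This is clear for members of $\cA$ and for unchanged coordinates.

Otherwise, let $A$ have level $j+1$. By induction, the new norm of each half of $A$ is at most its old norm or at most $\lambda_j\le(1-\beta_j)\mu$. In every case both new norms are at most $\mu$, and their sum is at most $(2-\beta_j)\mu$. This proves the claim, and we take $A=B$.

(iii) Let $z$ be uniform in $Q_j$ and let $\ell=2^j$. Splitting $Q_j$ into pyramids over its facets shows that its surface-to-volume ratio is $\ell\,\E|\nabla\|z\|_{(j)}|$. It suffices to prove that $m_j:=\E|\nabla\|z\|_{(j)}|^2$ is $O(2^{-j})$.

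Write $\beta=\beta_j$. Take $z',z''$ independent and uniform in $Q_j$. Their norms $r',r''$ have distribution function $r^\ell$ on $[0,1]$ and are independent of their directions. Since $r(2-\beta-r)\ge1-\beta$ on $[1-\beta,1]$,
\[
\Pr[(z',z'')\in Q_{j+1}]=(1-\beta)^\ell+\int_{1-\beta}^1\ell r^{\ell-1}(2-\beta-r)^\ell\,dr\ge(1-\beta)^\ell(1+\ell\beta).
\]
One of the first two terms attains the maximum defining $\|\cdot\|_{(j+1)}$ exactly when $\min\{r',r''\}\le(1-\beta)\max\{r',r''\}$. This event has probability $(1-\beta)^\ell$. Conditioned on $(z',z'')\in Q_{j+1}$, its probability $q$ is therefore at most $1/(1+\ell\beta)$.

The conditioning does not affect the directions, and the gradient of a norm depends only on the direction. Hence
\[
m_{j+1}=m_j\Big(q+\frac{2(1-q)}{(2-\beta)^2}\Big)\le\frac{m_j}2\cdot\frac{1+q}{(1-\beta/2)^2}.
\]
We have $m_0=1$, and by \eqref{eq:beta} the last factors have a bounded product.
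\end{proof}

For a small absolute constant $c_1\in(0,\frac12]$, define
\[
J=\frac{c_1}{\sqrt d}\,B_2+\frac{c_1}{\sqrt{dn}}\conv\{\pm\phi(r)\}\ \subseteq\ [-1,1]^d .
\]
Mechanism (a) uses the body $J$ of the given workload. Mechanism (b) uses that of the zero workload, which is a ball. Let $\Delta(z)=\min\{t\ge0:z\in Q+tJ\}$ and $W(z)=16^{-\Delta(z)}$.

\begin{lemma}\label{lem:growth}
For every block $B$ and every $t\ge0$, we have $\vol(Q_B+tJ_B)\le2^t\vol(Q_B)$.
\end{lemma}
\begin{proof}
Let $\nu$ be a unit vector, and give its coordinates independent random signs. Columns have entries in $\{0,1\}$, so each $\langle\nu,\phi(r)\rangle$ is subgaussian with parameter one. The mean of $h_J(\nu)$ is thus at most
\[
\frac{c_1}{\sqrt d}+\frac{c_1}{\sqrt{dn}}\sqrt{2\ln2^{n+1}}\le\frac{3c_1}{\sqrt d}.
\]
The surface measure of $Q_B$ is invariant under sign changes. By Lemma~\ref{lem:Q}(iii), the derivative of $\ln\vol(Q_B+tJ_B)$ at $0$ is $O(c_1)$, which is at most $\ln2$ for small $c_1$. The claim follows by concavity.
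\end{proof}

\subsection{Choosing the Centers}

Let $k$ be the least even integer above $C_1(d^2+S+\log(1/\delta))$, for a large constant $C_1$. Let $N$ and $M$ be the least powers of two with $N\ge4kd^5$ and $M\ge10^{10}k/\delta^2$. We work on the grid $G=N^{-1}\Z$.

If a convex body $F\subset\R^B$ contains a translate of $[-\frac1{16},\frac1{16}]^B$, then
\begin{equation}\label{eq:grid}
\tfrac12N^{|B|}\vol(F)\le|F\cap G^B|\le2N^{|B|}\vol(F).
\end{equation}
Indeed, dilate $F$ about the center of that translate. The cubes of side $1/N$ around the grid points of $F$ cover the dilate by $1-8/N$, and lie inside the dilate by $1+8/N$.

Let $\pi_j$ be the power of two with $N<\pi_jN^{2^j}\vol(Q_j)\le2N$. Then $\pi_0=1$, and Lemma~\ref{lem:Q}(i) gives $1/(4N)\le\pi_j/\pi_{j-1}^2\le2d^2/N\le1$. For each block $A$ of level $j\ge1$ and each point of $G^A$ modulo $4k\Z^A$, toss a coin that shows heads with probability $\pi_j/\pi_{j-1}^2$. The coins of one block are $k$-wise independent, and different blocks are independent.

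A point $u\in G^B$ is \emph{kept} if the coin of $(A,u_A)$ shows heads for every block $A\subseteq B$ of positive level. If $B$ has level $j$, this happens with probability $\pi_B:=\pi_j$. Let $\Lambda$ be the set of kept points of $G^d$.

\begin{lemma}\label{lem:moments}
Fix a block $B$, a point $x\in G^B$ and $t\ge0$. Let $Y$ count the kept points in $F=x+Q_B+tJ_B$. Then $N/2\le\E Y\le4N2^t$. If $t\le k$, then $\E Y^a\le(2\E Y)^a$ for all integers $1\le a\le k$.
\end{lemma}
\begin{proof}
We have $\E Y=\pi_B|F\cap G^B|$, so the first claim follows from \eqref{eq:grid} and Lemma~\ref{lem:growth}.

For the second, expand $Y^a$ as a sum over $a$-tuples of grid points. A tuple involves at most $k$ coins of each block, so we may treat the coins as fully independent. The $\ell_\infty$-diameter of $F$ is below $4k$, so distinct projections of its points have distinct coins. It suffices to show that, given that $u_1,\dots,u_{a-1}\in F$ are kept, the expectation of $Y$ is at most $2\E Y$.

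For $u\in F\cap G^B$, let $\cA(u)$ consist of the maximal blocks $A$ of positive level on which $u$ agrees with some $u_i$. The conditional probability that $u$ is kept is $\pi_B/\prod_{A\in\cA(u)}\pi_A$.

Fix a family $\cA$ of disjoint blocks. Let $P$ be the projection of $F\cap G^B$ onto the coordinates outside these blocks. At most $k^{|\cA|}|P|$ points have $\cA(u)=\cA$. By Lemma~\ref{lem:Q}(ii), the fiber of $F$ over each point of $P$ contains a translate of $\prod_{A\in\cA}\lambda_AQ_A$. By \eqref{eq:grid}, a translate of $\lambda_AQ_A$ contains at least $N/(2d^4\pi_A)\ge2kd/\pi_A$ grid points. Therefore
\[
|P|\le|F\cap G^B|\prod_{A\in\cA}\frac{\pi_A}{2kd}.
\]
So the points with $\cA(u)=\cA$ contribute at most $(2d)^{-|\cA|}\,\E Y$. There are fewer than $d$ blocks of positive level, and the sum over $\cA$ is at most $(1+\frac1{2d})^d\,\E Y\le2\E Y$.
\end{proof}

All the coins can be computed in time $\poly(k)$ from a seed of $\poly(k)$ bits. Take $M$ copies $\Lambda_1,\dots,\Lambda_M$ whose seeds are $k$-wise independent. These seeds can in turn be computed from a single string of $\poly(k)$ bits. This string and the numbers $\pi_j$ form the advice. We fix the string by a union bound, as in Newman's theorem \cite{New91}.

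Let $\sigma$ be the least power of two above $C_0\sqrt{dn}/\eps$ in case (a), and above $C_0\sqrt{d\log(1/\delta)}/\eps$ in case (b). Here $C_0$ is a large constant, chosen before $C_1$. Then $\sigma\le N$, so $\sigma^{-1}\Z\subseteq G$.

\begin{lemma}\label{lem:advice}
There is an advice string such that the following hold for every body $J$ in use and every $x\in G^d$.
\begin{enumerate}
\item[(i)] For every copy, block $B$ and integer $t\ge0$, at most $16N2^t$ kept points lie in $x_B+Q_B+tJ_B$.
\item[(ii)] $Z(x):=\sum_{s=1}^M\sum_{u\in\Lambda_s}W(x-u)$ is at least $MN/128$.
\item[(iii)] In case (b), for every $x'=x+v/\sigma$ with $v\in\{-1,0,1\}^d$,
\[
\sum_{s=1}^M\sum_{u\in\Lambda_s}\big(W(x-u)-e^{\eps/2}W(x'-u)\big)_+\le\delta MN/500 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the string at random, and fix $J$ and $x$.

For $t\le k$, Lemma~\ref{lem:moments} with $a=k$ shows that each instance of (i) fails with probability at most $2^{-k}$. For $t>k$, the set contains at most $(5Nt)^d\le2^t$ grid points in all.

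For (ii), take $t=0$ and $a=2$. By the Paley--Zygmund inequality, a copy has at least $N/4$ points in $x+Q$ with probability at least $1/16$. By Lemma~\ref{lem:br}, at least $M/32$ copies do, except with probability $2^{1-k}$. Each such point has weight one.

For (iii), let $H_s$ be the inner sum. In case (b), $\Delta$ is $\sqrt d/c_1$ times the Euclidean distance to $Q$. Let $g(z)$ be its gradient for $z\notin Q$, and let $g(z)=0$ on $Q$. This is a subgradient, it has length at most $\sqrt d/c_1$, and it commutes with sign changes. By convexity,
\[
W(z-v/\sigma)\le W(z)\,e^{\xi(z)},\qquad\text{where }\xi(z)=\ln16\cdot\langle g(z),v\rangle/\sigma .
\]
Give the coordinates of $z$ random signs. Then $W(z)$ is unchanged, and $\xi$ is a Rademacher sum with variance at most $\tau^2$, where $\tau=3\sqrt d/(c_1\sigma)$. By the Cauchy--Schwarz and Hoeffding inequalities, and for large $C_0$,
\[
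\E\big[e^\xi\,\mathbf 1\{\xi>\eps/2\}\big]\le e^{\tau^2-\eps^2/(16\tau^2)}\le10^{-4}\delta .
\]
The grid is invariant under sign changes, and Lemma~\ref{lem:moments} gives
\[
\pi_h\sum_{z\in G^d}W(z)\le\sum_{t\ge0}16^{-t}\cdot4N2^{t+1}\le10N.
\]
Taking $z=x'-u$, we conclude that $\E H_s\le\delta N/1000$.

When (i) holds, $H_s\le\sum_{t\ge0}16^{-t}\cdot16N2^{t+1}\le37N$. Lemma~\ref{lem:br}, applied to $\min\{1,H_s/(37N)\}$, now gives (iii) for a fixed $v$, unless (i) fails or an event of probability $2^{1-k}$ occurs.

By periodicity there are $(4kN)^d$ points $x$ to consider, and there are at most $2^S$ bodies. The total failure probability is at most
\[
2^S\,(4kN)^d\,\big(2dM(k+1)+1+3^d\big)\,2^{1-k},
\]
which is less than one for large $C_1$.
\end{proof}

\subsection{Sampling Algorithm}

Divide the input by $\sigma$, and call the result $x\in G^d$. The ellipsoid method \cite{GLS88} computes $\Delta$, and its analog on any block, deterministically to $\ell$ bits of precision. This takes time $\poly(2^n,S,\ell)$ in case (a), where we list all the columns, and $\poly(d,\ell)$ in case (b). Use it to assign to each $u$ an integer $t(u)\ge0$ with $t(u)\le\Delta(x-u)\le t(u)+2$.

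The mechanism repeats the following round until it produces an output.
\begin{enumerate}
\item Draw $s$ uniformly from $\{1,\dots,M\}$, and draw $t\ge0$ with probability $\frac78\,8^{-t}$.
\item List the points $u\in\Lambda_s$ with $t(u)=t$. By Lemma~\ref{lem:advice}(i), there are at most $64N2^t$.
\item Draw $i$ uniformly from $\{1,\dots,64N2^t\}$. If the list has an $i$th point $u$, then with probability $16^tW(x-u)\le1$, output $\sigma u$.
\end{enumerate}
A round accepts a given pair $(s,u)$ with probability $7W(x-u)/(512MN)$. The accepted pair therefore has law exactly $W(x-u)/Z(x)$. By Lemma~\ref{lem:advice}(ii), the expected number of rounds is $O(1)$.

\subsection{Privacy}

In case (a), neighboring inputs satisfy $x-x'\in\frac{\sqrt{dn}}{c_1\sigma}J\subseteq\frac\eps6J$. So each $\Delta(x-u)$ changes by at most $\eps/6$. Each weight changes by a factor of at most $16^{\eps/6}\le e^{\eps/2}$, and so does $Z$. The mechanism is $\eps$-DP.

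In case (b), let $W_x(A)$ be the total weight at $x$ of a set $A$ of pairs $(s,u)$, and put $\Gamma=\delta MN/500$. Lemma~\ref{lem:advice}(iii), used in both directions, gives $W_x(A)\le e^{\eps/2}W_{x'}(A)+\Gamma$ and $Z(x')\le e^{\eps/2}Z(x)+\Gamma$. Together with (ii), this yields
\[
\frac{W_x(A)}{Z(x)}\le e^\eps\,\frac{W_{x'}(A)}{Z(x')}+\frac{(1+e^{\eps/2})\Gamma}{Z(x)}\le e^\eps\,\frac{W_{x'}(A)}{Z(x')}+\delta .
\]

\subsection{Utility}

Both $Q$ and $J$ lie in $[-1,1]^d$, so $\|x-u\|_\infty\le1+\Delta(x-u)$. By Lemma~\ref{lem:advice}(i) and (ii),
\[
\E\,\Delta(x-u)\le\frac{128}N\sum_{t\ge0}(t+1)\,16^{-t}\cdot16N2^{t+1}=O(1).
\]
The $\ell_\infty$-error is therefore $O(\sigma)$.

\subsection{Randomness Complexity and Running Time}

Drawing $s$, $t$ and $i$ takes $\log M+\log N+O(1)$ bits in expectation. To toss the final coin, reveal a uniform real number one bit at a time, and compare it with increasingly precise approximations of the bias. After $\ell$ bits the outcome is undecided with probability $O(2^{-\ell})$. The randomness complexity is thus $O(\log(k/\delta))$, as claimed in both cases.

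It remains to implement Step 2. For each block $B$, we build a list of kept points that contains all those in $x_B+Q_B+(t+2)J_B$ and none outside $x_B+Q_B+(t+3)J_B$. For a single coordinate, scan an interval of the grid.

For a larger block, $Q_B$ lies in the product of the polytopes of its two halves. So every required point is a pair of points from the two smaller lists. Try all pairs, check the coin of $B$, and filter by approximate distance. By Lemma~\ref{lem:advice}(i), each list has $O(N2^t)$ points.

Step 2 therefore costs $4^t\poly(k,t)$ distance computations. Since $t$ has probability below $8^{-t}$, the expected number is $\poly(k)$. This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Conclusion and Open Questions}

An efficient and accurate mechanism with few random bits yields short proofs that most vectors are not the contribution of any record. Under the assumptions above such proofs do not exist, and the trade-off removed in \cite{GKKM26} reappears. Several questions remain.
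\begin{itemize}
\item Can an algorithm that reads the records avoid the lower bound? Our verifier runs the mechanism on $x+v$ without knowing a record whose column is $v$, so the proof does not apply to such algorithms.
\item For $\delta=2^{-n}$, the threshold is $\Theta(n)$ bits. For pure DP in polynomial time we have the lower bound $\Omega(n)$, while Theorem~\ref{thm:many} draws noise in every coordinate. What is the right bound when $n\ll d$?
\item Can the advice in Theorem~\ref{thm:upper} be removed?
\item Do one-way functions suffice for a separation? They would if an exposing input could be found efficiently for a random $v$.
\end{itemize}

\section*{AI Disclosure Statement}

This manuscript, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

\end{document}
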